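# Sharp Second-Order Bounds for Identifying the Best Markovian Arm in Smooth Families with Exponential or Polynomial Excursion Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the least expected number of samples $V(\delta)$ needed, at a given instance, to identify the best of $K$ rested Markov chains on a countable state space, among strategies whose error probability is at most $\delta$ at every instance. With $L=\log(1/\delta)$, Moulos (2019a) states the lower bound $V(\delta)\ge T^*L-O(1)$. We show that this bound fails for the discrete-time single-server queue (Corollary 8), and we find what replaces it.

Our chains start at a fixed state and come from a smooth one-parameter family, with strongly convex divergence and square-integrable log-likelihood over an excursion. Theorem 7 gives a necessary and sufficient condition for $T^*L-V(\delta)$ to stay bounded. When uninformative excursions have exponential tails, this difference is asymptotic to an explicit multiple of $\log L$. When they have polynomial tails of index $p$, it has order $L^{2-p}$ for $1<p<3/2$ and $L^{1/(2p-1)}$ for $p>3/2$. In the last case we find the exact constant if one arm has the heaviest tail. For $p=2$ it is given by the first zero of the Airy function.

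**Keywords:** best arm identification, rested Markovian bandits, second-order asymptotics, optimal stopping

## 1. Introduction

Suppose that we can simulate $K$ Markov chains, advancing one of them by one step at a time, and that we must name the chain with the largest stationary mean with error probability at most $\delta$. Write $L=\log(1/\delta)$.

Rested Markovian arms were studied for regret by Anantharam et al. (1987), following Lai and Robbins (1985). For identification with i.i.d. arms in an exponential family, Garivier and Kaufmann (2016) show that the sample complexity is asymptotic to $T^*L$, where $T^*$ comes from a game that goes back to Chernoff (1959). Degenne and Serré (2026) find the first-order constant for general dominated i.i.d. models. For finitely many hypotheses and independent observations, second-order optimal designs are studied by Keener (1984) and Lalley and Lorden (1986).

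For Markovian arms on a countable state space, Theorem 4 of Moulos (2019a) states that every strategy with error probability at most $\delta$ satisfies

$$\mathbb E\tau\ \ge\ T^*D_2(\delta\,\|\,1-\delta)-\sum_a R_a. \tag{1}$$

Here the binary relative entropy $D_2(\delta\,\|\,1-\delta)$ equals $L+o(1)$, and $R_a$ is the mean return time of arm $a$ to its initial state. Moulos (2019b) comes within a factor of four of $T^*L$ in finite-state exponential families, and Karthik et al. (2023) obtain first-order optimality for finite restless arms. The closest recent work is Sethi et al. (2026). For testing a single finite chain, they use the Poisson equation to prove a lower bound with a constant correction, and they match it to first order.

We ask for the best possible correction in (1), that is, for the size of $T^*L-V(\delta)$, where $V(\delta)$ is the infimum of $\mathbb E\tau$ at the given instance. On a countable state space this difference can tend to infinity, so (1) is false as stated. Its proof, in Appendix A.3 of Moulos (2019a), assigns mean length $R_a$ to the excursion in progress at the stopping time. A strategy, however, can select that excursion. Our results do not contradict the first-order bound in that paper.

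The mechanism is as follows. The rate $1/T^*$ averages over informative and uninformative stretches of each chain. A strategy can wait until one arm enters a long uninformative stretch, abandon it there, and finish with the other arms. Waiting moves the allocation away from its optimum, and a displacement of $u$ samples costs about $cu^2/L$. The best stretch among $u$ excursions has size about $\log u$ under exponential tails and $u^{1/p}$ under polynomial tails. Balancing gain against cost suggests savings of order $\log L$ and $L^{1/(2p-1)}$.

In Section 4 we prove, under the assumptions of Sections 2 and 3, that abandoning a single arm achieves the optimal saving, including its leading constant. This holds for exponential tails, and for polynomial tails with $p>3/2$ and a unique heaviest arm. For $1<p<3/2$ the order changes to $L^{2-p}$. The lower bounds hold for all strategies. The matching strategies are correct at every instance but are tuned to the given one, as the infimum permits.

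We use several ideas from earlier work. Wald identities for Markov chains appear in Fuh and Lai (1998) and Moustakides (1999). Our overshoot estimate is in the spirit of Lorden (1970), and our test statistic is of the kind used in universal inference (Wasserman et al., 2020). The stopping problem that emerges is an asset-selling problem as in Karlin (1962) and Elfving (1967). Poisson limits of such problems are studied by Kühne and Rüschendorf (2000).

## 2. Preliminaries

Fix a countable set $S\subset\mathbb R$, a state $o\in S$, a compact interval $\Theta$, and transition functions $\{P_\theta:\theta\in\Theta\}$ on $S$. For a function $F$ on $\Theta$ let $\|F\|_{C^k}=\sum_{i\le k}\sup|F^{(i)}|$. We assume the following.

1. The $P_\theta$ are irreducible and positive recurrent, with stationary distributions $\pi_\theta$, and they have the same zero entries. The stationary mean is finite, continuous and strictly increasing in $\theta$.

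2. For each possible transition, $f_\theta(x,y;\lambda)=\log\big(P_\theta(x,y)/P_\lambda(x,y)\big)$ is twice continuously differentiable in $\lambda$. If the chain $P_\theta$ starts at $o$ and first returns at time $r$, then
$$W=\sum_{n<r}\|f_\theta(X_n,X_{n+1};\cdot)\|_{C^2}$$
has a finite second moment.

3. The stationary relative entropy
$$D(\theta\,\|\,\lambda)=\sum_x\pi_\theta(x)\,d_\theta(x;\lambda),\qquad d_\theta(x;\lambda)=\sum_yP_\theta(x,y)f_\theta(x,y;\lambda),$$
which is $C^2$ in $\lambda$ by Assumption 2, has a positive second derivative in $\lambda$.

We use two standard facts. First, the excursions from $o$ are i.i.d., and each visits $x$ on average $\pi_\theta(x)\,\mathbb Er$ times. Second, a random walk with integrable i.i.d. increments of positive mean satisfies, for every starting point and every interval of length $l$,

$$\mathbb E[\text{number of visits to the interval}]\le C(1+l). \tag{2}$$

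Constants $C$ may change from line to line. They may depend on the family, the instance and fixed auxiliary parameters such as $\varepsilon$ and $\eta$, but not on $\delta$ or on the strategy. We always take $\delta$ sufficiently small.

## 3. Markovian Bandit Model

There are $K\ge2$ independent chains $(X_{a,n})_{n\ge0}$. The first sample from an arm reveals its initial state, and each later sample reveals one transition. Let $\mathcal T$ be the set of vectors in $\Theta^K$ with a unique largest coordinate. Let $\mathcal I$ be a set of vectors of initial distributions, containing the vector that starts every arm at $o$. Moulos (2019a) takes $\mathcal I$ to contain all such vectors.

A strategy samples adaptively, possibly using independent randomization, stops at a time $\tau$, and names an arm $\hat a$.

**Definition 1** *A strategy is $\delta$-PC if, under every model in $\mathcal I\times\mathcal T$, it has $\mathbb E\tau<\infty$ and names the best arm with probability at least $1-\delta$.*

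Our last assumption says that the problem is not vacuous.

4. A $\delta$-PC strategy exists for every $\delta\in(0,1)$.

Fix $\boldsymbol\theta\in\mathcal T$ with coordinates in the interior of $\Theta$ and with best arm $1$. From now on $\mathbb P$ and $\mathbb E$ refer to $\boldsymbol\theta$, with all arms started at $o$. We study

$$V(\delta)=\inf_{\delta\text{-PC strategies}}\mathbb E\tau .$$

We abbreviate $\pi_{\theta_a},f_{\theta_a},d_{\theta_a}$ to $\pi_a,f_a,d_a$, and put $D_a=D(\theta_a\,\|\,\cdot)$. The index $b$ always ranges over $2,\dots,K$. Let $0=r_{a,0}<r_{a,1}<\cdots$ be the times at which arm $a$ visits $o$, and let $R_a=\mathbb Er_{a,1}$.

**The optimal allocation.** The alternatives to $\boldsymbol\theta$ are the vectors in $\mathcal T$ with a different best arm. Their closure consists of the vectors in which some coordinate $b$ is at least the first. The characteristic time in (1) can therefore be written as

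$$T^*=\min\Big\{\sum_at_a:\ t_a\ge0,\ \Phi_b(t_1,t_b)\ge1\ \text{for all }b\Big\},$$

where

$$\Phi_b(t_1,t_b)=\min_{x\le y}\,[t_1D_1(x)+t_bD_b(y)].$$

Fix a minimizer $(t_a)$. All $t_a$ are positive and all constraints are tight. By strict convexity, the minimum defining $\Phi_b(t_1,t_b)$ is attained at a single point $x=y=\lambda_b\in(\theta_b,\theta_1)$. At $\lambda_b$ we have

$$t_1D_1+t_bD_b=1,\qquad t_1D_1'+t_bD_b'=0. \tag{3}$$

With all functions again evaluated at $\lambda_b$, define

$$\alpha_b=\frac1{D_b},\quad \beta_b=-\frac{D_1}{D_b},\quad G_b=D_1'+\beta_bD_b'<0,\quad I_b=t_1D_1''+t_bD_b'',\quad \Gamma_b=\frac{G_b^2}{2I_b}.$$

The gradient of $\Phi_b$ is $(D_1(\lambda_b),D_b(\lambda_b))$, so $dt_b/dt_1=\beta_b$ along the constraints. Optimality gives $\sum_b\beta_b=-1$, and then (3) gives $\sum_b\alpha_b=T^*$. Put

$$c_1=\sum_b\alpha_b\Gamma_b,\qquad c_b=c_1/\beta_b^2 .$$

We will see that displacing arm $a$ by $u$ samples costs about $c_au^2/L$.

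**The value of abandoning an arm.** The functions

$$g_1=\sum_b\alpha_b\,d_1(\cdot\,;\lambda_b),\qquad g_b=\alpha_b\,d_b(\cdot\,;\lambda_b)$$

measure the information in one transition, normalized so that $\sum_x\pi_a(x)g_a(x)=1$. With $T_o=\inf\{n\ge0:X_{a,n}=o\}$, let

$$h_a(x)=\mathbb E\Big[\sum_{n<T_o}\big(1-g_a(X_{a,n})\big)\ \Big|\ X_{a,0}=x\Big].$$

This function is finite and $h_a(o)=0$. It is large when a long uninformative stretch lies ahead. For $y\ge0$ define

$$\phi_a(y)=\sup_{\sigma\le r_{a,1}}\mathbb E\big(h_a(X_{a,\sigma})-y\big)^+\le R_a,$$

where $\sigma$ ranges over stopping times of arm $a$.

## 4. Second-Order Bounds on the Sample Complexity

Suppose that $N_a$ transitions of arm $a$ have been observed. The number of excursions begun, the nominal time, and its displacement from the optimum are

$$\nu_a=\min\{k:r_{a,k}\ge N_a\},\qquad n_a=R_a\nu_a,\qquad u_a=n_a-t_aL.$$

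The log-likelihood ratio of arm $a$ is $\Lambda_a(\lambda)=\sum_{n<N_a}f_a(X_{a,n},X_{a,n+1};\lambda)$. Put

$$Z_b=\min_{x\le y}[\Lambda_1(x)+\Lambda_b(y)],\qquad \omega_b=\Lambda_1(\lambda_b)+\Lambda_b(\lambda_b)-L,\qquad Q=\sum_b\alpha_b\omega_b .$$

Note that $\omega_b\ge Z_b-L$. Unless we say otherwise, these quantities are evaluated at $\tau$.

To measure the noise, let $M_{a,k}$ be the function $\Lambda_a-n_aD_a$ after $k$ complete excursions. Let $W_{a,k}$ be the value of $W$ on excursion $k$, and set

$$\mathcal E_a(k)=\max_{j\le k}\|M_{a,j}\|_{C^1}+\max_{j\le k}W_{a,j},\qquad \mathcal E_a(0)=0 .$$

Then $\|\Lambda_a-n_aD_a\|_{C^1}\le\mathcal E_a(\nu_a)$ at all times. Our first lemma is proved in Appendix A.1.

**Lemma 2** *For any sampling rule and stopping time with $\mathbb E\tau<\infty$, the following hold.*

*(i) We have $0\le\mathbb E\tau-\big(T^*L+\mathbb EQ-\sum_a\mathbb Eh_a(X_{a,N_a})\big)\le K$.*

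*(ii) For any numbers $y_0,y_1,\ldots\ge0$,*
$$\mathbb E\big(h_a(X_{a,N_a})-y_{\nu_a}\big)^+\le\mathbb E\sum_{k=1}^{\nu_a}\phi_a(y_k).$$

*(iii) We have $\mathbb E\,\mathcal E_a(\nu)^2\le C\,\mathbb E\nu$ whenever each event $\{\nu\ge k\}$ is determined by the first $k-1$ excursions of arm $a$, the other arms and the randomization. This includes $\nu=\nu_a$.*

The second lemma is deterministic and is proved in Appendix A.2. Given $\eta>0$, write $[u]=\min(|u|,\eta L)$.

**Lemma 3** *Let $\mathcal E\ge\|\Lambda_1-n_1D_1\|_{C^1}+\|\Lambda_b-n_bD_b\|_{C^1}$. Then*

$$|u_b-\beta_bu_1|\le\alpha_b(|\omega_b|+\mathcal E). \tag{4}$$

*Moreover, for each $\varepsilon\in(0,1)$ and each sufficiently small $\eta>0$, the following hold.*

*(i) Let $\xi\ge0$. Suppose that $(\Lambda_1+\Lambda_b)(\lambda_b+j/\sqrt L)\ge L-\xi-|j|$ for all integers $j$ such that the argument lies in $\Theta$. Then*
$$\omega_b\ge(1-\varepsilon)\Gamma_b[u_1]^2/L-C(1+\xi+\mathcal E^2/L).$$

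*(ii) Suppose that $|u_1|+|u_b|+\mathcal E\le\eta L$ and $|Z_b-L|\le\mathcal E$. Then*
$$|u_b-\beta_bu_1|\le\varepsilon|u_1|+C\mathcal E,\qquad \omega_b\le Z_b-L+(1+\varepsilon)\Gamma_bu_1^2/L+C\mathcal E^2/L .$$

We first show that every strategy pays for displacing the allocation. Strategies with $\mathbb E\tau>2T^*L$ already satisfy all our lower bounds, so we ignore them.

**Proposition 4** *For each $\varepsilon\in(0,1)$ there are $\eta,C>0$ such that, for every $\delta$-PC strategy with $\mathbb E\tau\le2T^*L$,*

$$\mathbb E\tau\ge T^*L-C-\mathbb E\Big[\sum_ah_a(X_{a,N_a})-\bar Q\Big],$$

*where $\bar Q$ is a random variable satisfying*

$$\bar Q\ge\sum_b\alpha_b|\omega_b|,\qquad \bar Q\ge(1-\varepsilon)\,c_a[u_a]^2/L\quad\text{for every }a. \tag{5}$$

**Proof** Let $\mathcal E=\sum_a\mathcal E_a(\nu_a)$. Since $\nu_a\le\tau$, Lemma 2(iii) gives $\mathbb E\mathcal E^2\le CL$. For an alternative $\boldsymbol\theta'$, a change of measure gives

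$$\mathbb P\Big(\hat a=1,\ \sum_a\Lambda_a(\theta_a')<L-z\Big)\le e^{L-z}\,\mathbb P_{\boldsymbol\theta'}(\hat a=1)\le e^{-z}.$$

By Fatou's lemma, the bound $e^{-z}$ extends to the closure of the alternatives. In particular it holds when $\theta'_1=\theta'_b$ and the other coordinates are those of $\boldsymbol\theta$. Define

$$\xi=\max_{b,j}\big(L-|j|-(\Lambda_1+\Lambda_b)(\lambda_b+j/\sqrt L)\big)^+,$$

with $j$ as in Lemma 3(i). A union bound gives $\mathbb P(\hat a=1,\xi>z)\le3Ke^{-z}$. On the event $\hat a\ne1$, which has probability at most $\delta$, we use $\xi\le L+\mathcal E\le2L+\mathcal E^2/L$. Thus $\Xi=1+\xi+\mathcal E^2/L$ has $\mathbb E\Xi\le C$.

Take $\bar Q=Q+C\Xi$ with $C$ large. The bound on $\mathbb E\tau$ follows from Lemma 2(i). The first inequality in (5) follows from $\omega_b\ge-\xi$. The second, for $a=1$, follows by summing Lemma 3(i) with weights $\alpha_b$.

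For the other arms, (4) and $|\beta_b|\le1$ give

$$\min(|u_b|,\eta|\beta_b|L)\le|\beta_b|[u_1]+\min(\alpha_b|\omega_b|,\eta L)+\alpha_b\mathcal E .$$

Squaring, we obtain

$$\frac{c_b}{L}\min(|u_b|,\eta|\beta_b|L)^2\le(1+\varepsilon)\frac{c_1[u_1]^2}{L}+C'\eta|\omega_b|+C'\frac{\mathcal E^2}{L},$$

where $C'$ does not depend on $\eta$. For small $\eta$, the right side is at most $\big(\frac{1+\varepsilon}{1-\varepsilon}+\varepsilon\big)\bar Q+C'\Xi$. To finish, enlarge the constant in $\bar Q$, replace $\eta$ by $\eta\min_b|\beta_b|$, and rename $\varepsilon$. ■

Conversely, any rule for abandoning one arm near its optimal allocation can be turned into a strategy at essentially this cost.

**Proposition 5** *For each $\varepsilon>0$ there are $\eta,C>0$ with the following property. Let $\sigma$ be a stopping time of an arm $a$ at which $|u_a|\le\eta L$ almost surely. Then, with $u_a$ evaluated at $\sigma$,*

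$$V(2\delta)\le T^*L+C-\mathbb E\Big[\min\big(h_a(X_{a,\sigma}),L\big)-(1+\varepsilon)\frac{c_au_a^2}{L}\Big].$$

**Proof** We first construct a test that can only answer $1$. It observes the initial states, and never stops unless they all equal $o$. If they do, it proceeds as follows.

- **Stage 1.** Run arm $a$ until $\sigma$.
- **Stage 2.** Perform one step for each $b$, beginning with $b=a$ if $a\ne1$. In step $b$, exactly one of the arms $1,b$ has not yet been run. Call it $a'$, and run it by complete excursions until $Z_b\ge L$. If $n_{a'}$ reaches $2t_{a'}L$ first, abort to Stage 3. If all steps succeed, stop.
- **Stage 3.** Bring every arm to $k_0=\lceil AL\rceil$ complete excursions. Then add one excursion to every arm at a time, and stop when $\min_bZ_b\ge L$.

Here $A\ge\max(3\max_at_a,\,2/\varphi)$ is a constant, where $\varphi=\min_b\Phi_b(R_1,R_b)>0$.

*Correctness.* Under a model with $\theta'_b>\theta'_1$, the process $\exp(\Lambda_1(\theta_1')+\Lambda_b(\theta_b'))$ is a nonnegative martingale of mean one that dominates $e^{Z_b}$. By Ville's inequality, the test then stops with probability at most $\delta$.

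If the test has not stopped after $H$ samples, run a fixed $\delta$-PC strategy from its beginning. Feed it the stored samples, and draw new ones only when needed. Call its stopping time $\tau'$. The combined strategy is $2\delta$-PC. If $\tau$ is the duration of the test, the combined strategy has expected duration at most $\mathbb E\tau+\mathbb E[\tau';\tau>H]$. Letting $H\to\infty$, it suffices to bound $\mathbb E\tau$.

*The noise.* Let $\mathcal E(k)=\sum_{a'}\mathcal E_{a'}(k)$ and

$$k^*=\min\{k\ge k_0:\mathcal E(k)\le k\varphi/2\}.$$

After $k$ complete excursions of every arm we have $Z_b\ge k\varphi-\mathcal E(k)$. So no arm is run beyond $k^*$ excursions.

For a truncation $k'=k^*\wedge m$, the definition of $k^*$ gives $k'\le k_0+1+2\mathcal E(k')/\varphi$. By Lemma 2(iii), $\mathbb Ek'\le k_0+1+C\sqrt{\mathbb Ek'}$. Hence $\mathbb Ek^*\le CL$ and $\mathbb E\tau<\infty$. Also, $\mathcal E_*=\mathcal E(k^*)$ satisfies $\mathbb E\mathcal E_*^2\le CL$.

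Let $\mathcal G=\{\mathcal E_*\le\eta L\}$, so that $\mathbb P(\mathcal G^c)\le C/L$. On $\mathcal G^c$ we have

$$Q\le C(k^*+\mathcal E_*)\le C\mathcal E_*\le C\mathcal E_*^2/L,$$

and therefore $\mathbb E[Q;\mathcal G^c]\le C$.

*The cost on $\mathcal G$.* Let $\eta_0$ be small enough for Lemma 3. At all times $|Z_b-\Phi_b(n_1,n_b)|\le\mathcal E_*$. The function $\Phi_b$ is continuous and homogeneous, is strictly increasing in each argument on the open quadrant, and has $\Phi_b(t_1,t_b)=1$. So if $\eta$ is small enough, no step aborts on $\mathcal G$, and

$$|u_1|+|u_b|+\mathcal E_*\le\eta_0L$$

both before and after the last excursion of step $b$. One excursion changes $Z_b$ by at most $\mathcal E_*$, so Lemma 3(ii) applies at both moments.

Its first conclusion, applied after step $a$ if $a\neq1$, shows that the final value of $u_1$ satisfies

$$c_1u_1^2\le(1+O(\varepsilon))\,c_au_a^2+C\mathcal E_*^2. \tag{6}$$

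Its second conclusion bounds the value $\omega_b^-$ of $\omega_b$ before the last excursion of step $b$. At that moment $Z_b<L$, and $u_1$ is within $R_1$ of its final value. Hence

$$\omega_b^-\le q_b:=(1+\varepsilon)\Gamma_bu_1^2/L+C(1+\mathcal E_*^2/L).$$

During step $b$, the quantity $\omega_b$ follows a random walk $(\omega^{(k)})$. Its increments $Y_k$ are i.i.d. and square-integrable, have positive mean, and are independent of its starting point. Put

$$\Omega_b=\sum_{k\ge1}Y_k^+\,\mathbf 1\{-Y_k\le\omega^{(k-1)}\le Y_k/\varepsilon\},$$

with $\Omega_b=0$ if step $b$ is not reached. Since $Y_k$ is independent of $\omega^{(k-1)}$, (2) gives

$$\mathbb E\Omega_b\le C\,\mathbb E[Y_1^+(1+Y_1^+)]\le C.$$

On $\mathcal G$, the last increment $Y$ satisfies $\omega_b^-+Y\ge0$. Either $Y\le\varepsilon q_b$, or $Y$ is one of the terms of $\Omega_b$. In both cases the final value satisfies $\omega_b\le(1+\varepsilon)q_b+\Omega_b$. We sum with weights $\alpha_b$, use (6), and add the contribution of $\mathcal G^c$. This gives

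$$\mathbb EQ\le(1+O(\varepsilon))\,c_a\mathbb Eu_a^2/L+C .$$

*The gain.* If there is no abort, arm $a$ ends at $X_{a,\sigma}$ and all other arms end at $o$. After an abort, all arms end at $o$. Aborts occur only on $\mathcal G^c$, so

$$\sum_{a'}\mathbb Eh_{a'}(X_{a',N_{a'}})\ge\mathbb E\min\big(h_a(X_{a,\sigma}),L\big)-L\,\mathbb P(\mathcal G^c).$$

Apply Lemma 2(i) and rename $\varepsilon$. ■

For polynomial tails, the stopping problem in these propositions has a scaling limit. For $p>3/2$ and $z>0$, let $v_z$ be the maximal solution of

$$v'(s)=-\big(v(s)+s^2\big)^{1-p},\qquad v(0)=z, \tag{7}$$

in the region $v+s^2>0$. Define

$$z_p=\inf\{z:v_z\text{ is defined on all of }\mathbb R\},\qquad \gamma_p=v_{z_p}(-\infty).$$

The next lemma is proved in Appendix A.3.

**Lemma 6** *We have $0<\gamma_p<\infty$, and $\gamma_2=2.338\ldots$ is the modulus of the first zero of the Airy function $\mathrm{Ai}$.*

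*Suppose that $\phi_a(y)=(B+o(1))R_ay^{1-p}$ as $y\to\infty$, with $p>3/2$ and $B\ge0$. Fix $c,\eta>0$ and put $\Psi=\gamma_p(B^2L/c)^{1/(2p-1)}$.*

*(i) Uniformly over strategies with $\mathbb E\tau\le2T^*L$,*
$$\mathbb E\big[h_a(X_{a,N_a})-c[u_a]^2/L\big]\le\Psi+o(L^{1/(2p-1)}).$$

*(ii) If $B>0$, there are stopping times $\sigma$ of arm $a$ with $|u_a|\le\eta L$ and*
$$\mathbb E\big[\min(h_a(X_{a,\sigma}),L)-cu_a^2/L\big]\ge(1-o(1))\Psi .$$

We can now determine the correction.

**Theorem 7** *Under Assumptions 1–4, fix an instance as in Section 3 and let $\Delta(\delta)=T^*L-V(\delta)$. The following hold as $\delta\to0$.*

*(a) If every $h_a$ is bounded above, in particular if $S$ is finite, then $\Delta(\delta)=O(1)$. Otherwise $\Delta(\delta)\to+\infty$.*

*(b) Let $\kappa>0$. Suppose that every arm satisfies $\pi_a(h_a>y)=O(e^{-y/\kappa})$, and that some arm $a_0$ satisfies*
$$\mathbb P\Big(\max_{n\le r_{a_0,1}}h_{a_0}(X_{a_0,n})>y\Big)\ge e^{-y/\kappa}/C$$
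*for large $y$. Then*
$$\Delta(\delta)=\frac\kappa2\log L+O(\log\log L).$$
*The error is $O(1)$ if all arms other than $a_0$ satisfy the first condition with a smaller $\kappa$.*

*In (c) and (d), suppose that $\phi_a(y)=(B_a+o(1))R_ay^{1-p}$ for every arm, where the $B_a\ge0$ are not all zero.*

*(c) If $p>3/2$, then $\Delta(\delta)\asymp L^{1/(2p-1)}$. If moreover $B_a>0$ for exactly one arm $a$, then*
$$\Delta(\delta)=(\gamma_p+o(1))\Big(\frac{B_a^2L}{c_a}\Big)^{1/(2p-1)}.$$

*(d) If $1<p<3/2$, then $\Delta(\delta)\asymp L^{2-p}$.*

**Proof** Passing from $2\delta$ to $\delta$ in Proposition 5 shifts $L$ by $\log2$, which affects none of the claims. Let $k_a=\lceil t_aL/R_a\rceil$.

**(a)** Proposition 5 with $\sigma=r_{1,k_1}$ gives $\Delta\ge-C$. If all $h_a$ are bounded above, Proposition 4 gives $\Delta\le C$.

Now fix any arm $a$ and state $x$. After $k_a$ excursions, stop at the first visit to $x$, giving up after $\lfloor L^{3/4}\rfloor$ further excursions. The probability of giving up tends to zero, and $\mathbb Eu_a^2$ stays bounded. Proposition 5 gives $\liminf\Delta\ge h_a(x)-C$, with $C$ independent of $x$. This proves the second claim.

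**(b)** After $k_{a_0}$ excursions of arm $a_0$, stop at the first state with $h_{a_0}>\frac\kappa2\log L$, giving up as above. Each excursion succeeds with probability at least $1/(C\sqrt L)$. Thus $\mathbb Eu_{a_0}^2\le CL$, and we give up with probability at most $\exp(-L^{1/4}/C)$. Proposition 5 gives $\Delta\ge\frac\kappa2\log L-C$.

For the converse we must show that the savings of different arms do not add up. We do so by counting all the configurations in which a strategy could stop. To each deterministic vector $\mathbf N$ of transition counts attach the labels

$$j_1=\lfloor|u_1|/\sqrt L\rfloor,\qquad j_b=\lfloor|\omega_b|\rfloor,\qquad x_a=X_{a,N_a}.$$

Let $\pi=\pi_1\otimes\dots\otimes\pi_K$. We claim that, for every $\mathbf j$ and $\mathbf x$,

$$\mathbb E\,\#\{\mathbf N\text{ with labels }(\mathbf j,\mathbf x)\}\le C\sqrt L\,\pi(\mathbf x). \tag{8}$$

The label $j_1$ confines $N_1$ to a fixed set of at most $C\sqrt L$ excursions. So the expected number of choices of $N_1$ is at most $C\sqrt L\,\pi_1(x_1)$.

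Condition on arm $1$ and fix $N_1$. The label $j_b$ confines $\Lambda_b(\lambda_b)$ to two intervals of unit length. Within excursion $k$, the value $\Lambda_b(\lambda_b)$ is the position of a random walk after $k-1$ steps, plus a partial sum that depends only on excursion $k$. The two terms are independent, and the law of the excursion does not depend on $k$. Summing over $k$ and using (2), the expected number of choices of $N_b$ is at most $CR_b\pi_b(x_b)$. The arms $b$ are independent, so (8) follows.

Let $h(\mathbf x)=\sum_ah_a(x_a)^+$. Suppose that

$$\pi(h>y)\le Me^{-y/\tilde\kappa}\quad\text{for }y\ge0,$$

where $M\ge1$ and $\kappa\le\tilde\kappa\le2\kappa$. By (8), the probability that some $\mathbf N$ has

$$h(\mathbf x)>\tilde\kappa\Big(\log(M\sqrt L)+2\sum_a\log(1+j_a)+z\Big)$$

is at most $Ce^{-z}\sum_{\mathbf j}\prod_a(1+j_a)^{-2}\le Ce^{-z}$. Hence the labels at the stopping time satisfy

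$$\mathbb Eh(\mathbf x)\le\tilde\kappa\log(M\sqrt L)+4\kappa\,\mathbb E\sum_a\log(1+j_a)+C .$$

By (5) with $\varepsilon=1/2$,

$$4\kappa\sum_a\log(1+j_a)\le\bar Q+C(1+|u_1|/L).$$

When $|u_1|>\eta L$, this uses $\log(1+j_1)\le\frac12\log L+|u_1|/L$. Since $\mathbb E|u_1|\le CL$, Proposition 4 yields

$$\Delta\le\tilde\kappa\log(M\sqrt L)+C.$$

If the arms other than $a_0$ have lighter tails, then $e^{h_a^+/\kappa}$ is $\pi_a$-integrable for each of them. Conditioning on these arms shows that we may take $\tilde\kappa=\kappa$ and $M=C$. In general, take $\tilde\kappa=\kappa(1+1/\log L)$. Each $e^{h_a^+/\tilde\kappa}$ then has mean at most $C\log L$, so we may take $M=C(\log L)^K$.

**(c)** Write $\bar Q=\sum_aw_a\bar Q$, with positive weights summing to one. Apply Proposition 4 and Lemma 6(i) with $c=(1-\varepsilon)w_ac_a$. In the other direction, apply Proposition 5 and Lemma 6(ii) with $c=(1+\varepsilon)c_a$. Letting $\varepsilon\to0$, every limit point of $\Delta/(\gamma_pL^{1/(2p-1)})$ lies between

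$$\max_a\Big(\frac{B_a^2}{c_a}\Big)^{1/(2p-1)}\quad\text{and}\quad\sum_a\Big(\frac{B_a^2}{w_ac_a}\Big)^{1/(2p-1)}.$$

If only one $B_a$ is positive, let its weight tend to one.

**(d)** Let $u(k)=R_ak-t_aL$ and $c=c_a/(2K)$. Lemma 2(ii) with $y_k=1+c[u(k)]^2/L$ gives

$$\mathbb E\Big[h_a(X_{a,N_a})-\frac{c[u_a]^2}{L}\Big]\le C+C\sum_{1\le j\le CL}\Big(\frac{j^2}{L}\Big)^{1-p}+\phi_a(c\eta^2L)\,\mathbb E\nu_a\le CL^{2-p}.$$

Proposition 4 with $\varepsilon=1/2$ now gives $\Delta\le CL^{2-p}$.

Conversely, choose an arm with $B_a>0$. Take $\varepsilon=1$ in Proposition 5, with $\eta$ so small that $y=2c_a\eta^2L\le L/2$. In each excursion with $-\eta L\le u(k)\le0$, apply a rule that attains $(1-o(1))\phi_a(y)$, and stop if it finds $h_a>y$. If no excursion succeeds, stop at the end of the last one.

The quantity inside the expectation in Proposition 5 is at least $(\min(h_a,L)-y)^+-C/L$. Each excursion tried contributes at least

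$$(1-o(1))\phi_a(y)-\phi_a(L)\ge L^{1-p}/C$$

to the mean of the first term. It succeeds with probability at most $2\phi_a(y/2)/y=O(L^{-p})$. So at least $L/C$ excursions are tried on average, and $\Delta\ge L^{2-p}/C$. ■

We give two applications, both verified in Appendix A.4. In each, $o=0$.

**Corollary 8** *Consider the queue $X_{n+1}=(X_n-S_n)^++A_n$, with independent $A_n\sim\mathrm{Bernoulli}(\theta)$ and $S_n\sim\mathrm{Bernoulli}(s)$. Here $s\in(0,1)$ is known, $\Theta\subset(0,s)$, and $\mathcal I$ contains all initial distributions. At every interior instance, the numbers*

$$\kappa_a=\frac{1-g_a(1)}{(s-\theta_a)\log\frac{s(1-\theta_a)}{\theta_a(1-s)}}$$

*are positive, and*

$$V(\delta)=T^*L-\tfrac12\big(\max_a\kappa_a\big)\log L+O(\log\log L).$$

*The error is $O(1)$ if a single arm attains the maximum.*

This family meets all the hypotheses of Theorem 4 in Moulos (2019a). Thus (1) fails at every interior instance for all small $\delta$, and it still fails if $\sum_aR_a$ is replaced by any other constant.

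**Corollary 9** *Consider a workload that at each step drops by one unit if it is positive, after which a job of size $J$ may be added. A job is admitted with probability $\rho_0$ from state $0$ and $\rho_1$ from the other states, where $0\le\rho_1<\rho_0<1$ are known. Let $\mathbb P(J=j)=j^{-p-1}/\zeta(p+1)$ for $j\ge1$, with mean $m_p$, and let $\theta=-p$. Assume one of the following.*

- *We have $\rho_1>0$; throughout $\Theta$, $p>2$ and $\rho_1m_p<1$; and $\mathcal I$ contains all initial distributions.*
- *We have $\rho_1=0$; throughout $\Theta$, $p>1$; state $x$ is relabelled $x/(1+x)$, so that stationary means are finite; and $\mathcal I$ consists of the finitely supported initial distributions.*

*At an interior instance, let $p$ be the index of the best arm. If $p<3/2$, then $\Delta(\delta)\asymp L^{2-p}$. If $p>3/2$, the exact formula of Theorem 7(c) holds with $a=1$ and*

$$B_1=\frac{\rho_0\,(1-\rho_1/\rho_0)^p}{\big(1+(\rho_0-\rho_1)m_p\big)\,p(p-1)\,\zeta(p+1)}.$$

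For example, when $\rho_1=0$ and $p=2$,

$$V(\delta)=T^*L-(2.338\ldots+o(1))\,(B_1^2L/c_1)^{1/3}.$$

By Proposition 4, a strategy that leaves every arm at $o$ needs $T^*L-O(1)$ samples. Up to a constant, the whole saving therefore comes from the states in which the arms are left.

## 5. Conclusion

For smooth families of rested Markov chains, we characterized when $T^*L$ is a lower bound up to a constant. We found the leading term of the correction for exponential tails, and for polynomial tails with $p>3/2$ and a unique heaviest arm. For tied polynomial tails and for $1<p<3/2$ we found only its order, and we did not treat $p=3/2$. Our matching strategies are tuned to the instance. It would be interesting to know how much of the saving a single strategy can obtain at all instances at once.

## Appendix A. Second-Order Bounds on the Sample Complexity

### A.1. Proof of Lemma 2

Enlarge the filtration of arm $a$ by the full trajectories of the other arms and the randomization. Then $N_a$ is a stopping time, and $\{\nu_a\ge k\}=\{N_a>r_{a,k-1}\}$ is determined before excursion $k$ begins. Also $\nu_a\le N_a$, so $\mathbb E\nu_a<\infty$.

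**(i)** The sum of $1-g_a$ over an excursion has mean zero, and the sum of $|1-g_a|$ is integrable. By Wald's identity, the sum of $1-g_a$ over the times $n<r_{a,\nu_a}$ has mean zero. Splitting this sum at $N_a$ and using the strong Markov property gives

$$\mathbb EN_a=\mathbb E\sum_{n<N_a}g_a(X_{a,n})-\mathbb Eh_a(X_{a,N_a}).$$

Since $\mathbb E\sum_{k\le\nu_a}W_{a,k}<\infty$, we may condition term by term to obtain

$$\mathbb E\Lambda_a(\lambda)=\mathbb E\sum_{n<N_a}d_a(X_{a,n};\lambda).$$

The terms involving $g_a$ therefore add up to $\sum_b\alpha_b(L+\mathbb E\omega_b)=T^*L+\mathbb EQ$. Finally, $0\le\tau-\sum_aN_a\le K$.

**(ii)** Condition on the enlarged past at time $r_{a,k-1}$. On $\{\nu_a\ge k\}$, the time $\min(N_a,r_{a,k})-r_{a,k-1}$ is a stopping time of excursion $k$. The event $\{\nu_a=k\}$ therefore contributes at most $\mathbb P(\nu_a\ge k)\phi_a(y_k)$. The event $\{\nu_a=0\}$ contributes nothing. Sum over $k$.

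**(iii)** The Sobolev space $H^2(\Theta)$ is a Hilbert space, with continuous embeddings $C^2\subset H^2\subset C^1$. By Assumption 2, $M_{a,k}$ is a sum of i.i.d. centered square-integrable elements of $H^2$. Orthogonality of the increments and Doob's inequality give

$$\mathbb E\max_{k\le\nu}\|M_{a,k}\|_{H^2}^2\le4\,\mathbb E\nu\ \mathbb E\|M_{a,1}\|_{H^2}^2 .$$

Moreover, $\mathbb E\max_{k\le\nu}W_{a,k}^2\le\mathbb E\sum_{k\le\nu}W_{a,k}^2=\mathbb E\nu\,\mathbb EW_{a,1}^2$. ■

### A.2. Proof of Lemma 3

By (3), $\omega_b$ is within $\mathcal E$ of

$$u_1D_1(\lambda_b)+u_bD_b(\lambda_b)=(u_b-\beta_bu_1)/\alpha_b.$$

This proves (4). Again by (3),

$$\Sigma:=n_1D_1'(\lambda_b)+n_bD_b'(\lambda_b)=G_bu_1+D_b'(\lambda_b)(u_b-\beta_bu_1). \tag{9}$$

Write $\ell=\Lambda_1+\Lambda_b$. In this proof $o(1)$ refers to $\eta\to0$, and the constants in $O(\cdot)$ do not depend on $\eta$.

**(i)** Let $m=[u_1]$. Taking $j=0$ gives $\omega_b\ge-\xi$, so the conclusion is immediate if $|\omega_b|>\Gamma_bm^2/L$. It is also immediate if $\mathcal E+\sqrt L>\eta m$, since then $m^2/L\le2\eta^{-2}(1+\mathcal E^2/L)$.

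In the remaining case, (4) gives $u_b-\beta_bu_1=O(\eta m)$. Hence $|\Sigma|\ge(|G_b|-O(\eta))|u_1|$ and $u_b=O(|u_1|)$.

Choose $x=j/\sqrt L$ with sign opposite to that of $\Sigma$, and with $|x|$ within $L^{-1/2}$ of $|G_b|m/(I_bL)$. Since $\sqrt L\le\eta m$,

$$|x|=(1+O(\eta))\frac{|G_b|m}{I_bL}=O(\eta),\qquad |j|=O(\eta m^2/L).$$

In particular $\lambda_b+x\in\Theta$. Taylor's formula for $n_1D_1+n_bD_b$ gives

$$\begin{aligned}\ell(\lambda_b+x)-\ell(\lambda_b)&\le-|x||\Sigma|+|x|\mathcal E+\tfrac12x^2\big((I_b+o(1))L+O(|u_1|)\big)\\&\le-|x|\big(|G_b|-O(\eta)\big)|u_1|+\tfrac12x^2(I_b+o(1))L\\&\le-(\Gamma_b-o(1))\,m^2/L .\end{aligned}$$

The hypothesis at this $j$ now yields $\omega_b\ge(\Gamma_b-o(1))m^2/L-\xi$.

**(ii)** The function $(\Lambda_1(x)+\Lambda_b(y))/L$ is within $O(\eta)$ of $t_1D_1(x)+t_bD_b(y)$ in $C^1$. Its minimizers over $x\le y$ are therefore within $o(1)$ of $(\lambda_b,\lambda_b)$. In that neighbourhood $\Lambda_1'<0$, so a minimizer has the form $x=y=\lambda_b+z$. Taylor's formula gives

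$$0\le\ell(\lambda_b)-Z_b\le|z|(|\Sigma|+\mathcal E)-\tfrac12(I_b-o(1))Lz^2\le\frac{(|\Sigma|+\mathcal E)^2}{2(I_b-o(1))L}. \tag{10}$$

By (9), the right side is $O(\eta)(|u_1|+|u_b|+\mathcal E)$. Since $|Z_b-L|\le\mathcal E$, we get

$$|\omega_b|=O(\mathcal E)+O(\eta)(|u_1|+|u_b|).$$

Inserting this into (4) gives $|u_b-\beta_bu_1|=O(\mathcal E+\eta|u_1|)$, which is the first conclusion. Then (9) gives $|\Sigma|\le(|G_b|+O(\eta))|u_1|+O(\mathcal E)$. Substituting this into (10) gives the second. ■

### A.3. Proof of Lemma 6

**The differential equation.** Write $\chi_z(s)=v_z(s)+s^2$. Since $p>3/2$, every $v_z$ exists on $(-\infty,0]$ and satisfies there

$$z\le v_z\le z+\int_0^\infty(z+s^2)^{1-p}\,ds<\infty.$$

If $z>z'$, then $v_z-v_{z'}$ is positive and increasing in $s$. Thus $z\mapsto v_z(-\infty)$ is $1$-Lipschitz.

For large $z$ we have $\int_0^\infty(z/2+s^2)^{1-p}ds<z/2$, so $v_z$ stays above $z/2$ and is global. For $z\le1/4$ we have $\chi_z'\le2s-1$ on $[0,1/2]$ for as long as the solution exists, so $\chi_z$ reaches zero by $s=1/2$. Hence $1/4\le z_p<\infty$, and $0<\gamma_p<\infty$.

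If $z<z_p$, then $\chi_z$ tends to zero at a finite endpoint.

If $z>z_p$, comparison with a smaller global solution shows that $\chi_z$ is bounded away from zero. Then $\chi_z'\ge2s-C$, and together with the bound on $(-\infty,0]$ this gives $\chi_z\ge(1+s^2)/C$. It follows that $v_z$ is bounded and that $\chi_z^{1-p}=-v_z'$ has finite total variation on $\mathbb R$.

**The case $p=2$.** Let $a_1<0$ be the first zero of $\mathrm{Ai}$, and put $F(v)=\mathrm{Ai}(-v)$, so that $F''=-vF$. On $v<|a_1|$, the function $s(v)=F'(v)/F(v)$ satisfies

$$-\frac{ds}{dv}=v+s^2=\frac1{F(v)^2}\int_{-\infty}^vF^2>0,$$

because $(F'^2+vF^2)'=F^2$. As $v\uparrow|a_1|$, we have $s\to-\infty$. As $v\to-\infty$, we have $s\to+\infty$, and l'Hôpital's rule gives $v+s^2\to0$.

The inverse function is thus a global solution of the equation in (7), with $\chi(+\infty)=0$. Differences of solutions increase with $s$, so no smaller solution is global. Hence $\gamma_2=|a_1|$.

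**Scaling.** We drop the subscript $a$. For $B'>0$ put

$$Y=(B'^2L/c)^{1/(2p-1)},\qquad U=Y^p/B',\qquad u(k)=Rk-tL,\qquad s_k=u(k)/U .$$

Both $Y$ and $U$ tend to infinity and are $o(L)$. These choices give

$$\frac{c\,u(k)^2}{L}=Ys_k^2,\qquad RB'(Y\chi)^{1-p}=Y\,\frac RU\,\chi^{1-p}.$$

The points $s_k$ have spacing $R/U$. On any interval where $\chi_z^{1-p}$ is bounded and has finite variation, we therefore have, uniformly in $k'\le k''$,

$$\sum_{k=k'}^{k''}\frac RU\,\chi_z(s_k)^{1-p}=v_z(s_{k'})-v_z(s_{k''})+O(1/U). \tag{11}$$

**(i)** Take $B'>B$ and $z>z_p$, and set

$$y_k=Yv_z(s_k)+c[u(k)]^2/L.$$

If $|u(k)|\le\eta L$, then $y_k=Y\chi_z(s_k)$, and for large $L$ we have $\phi(y_k)\le Y\frac RU\chi_z(s_k)^{1-p}$. Otherwise $y_k\ge c\eta^2L/2$, and $\phi(y_k)\le CL^{1-p}$. By Lemma 2(ii) and (11),

$$\mathbb E\Big[h(X_N)-\frac{c[u]^2}{L}\Big]\le\mathbb E\Big[Yv_z(s_\nu)+\sum_{k=1}^\nu\phi(y_k)\Big]\le Y\big(v_z(-\infty)+o(1)\big)+CL^{2-p}.$$

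For $p>3/2$ we have $2-p<1/(2p-1)$, so the last term is $o(Y)$. Let $z\downarrow z_p$ and $B'\downarrow B$.

**(ii)** Take $B'=B$, $0<z<z_p$ and $\varepsilon>0$. Choose $s^-<0<s^+$ in the domain of $v_z$ such that

$$v_z(s^-)>v_z(-\infty)-\varepsilon,\qquad \chi_z(s^+)<\varepsilon.$$

Let $k',\dots,k''$ be the indices with $s_k\in[s^-,s^+]$, and put $y_k=Y\chi_z(s_k)$. In each of these excursions apply a rule that attains $(1-o(1))\phi(y_k)$, uniformly in $k$, and stop if it finds $h>y_k$. If none succeeds, stop at the end of excursion $k''$.

The resulting stopping time $\sigma$ has $|u|=O(U)=o(L)$. In every case,

$$h(X_\sigma)\ge y_\nu+(h(X_\sigma)-y_\nu)^+-y_{k''}.$$

By independence of the excursions and (11),

$$\mathbb E(h(X_\sigma)-y_\nu)^+=(1-o(1))\,\mathbb E\sum_{k=k'}^{\nu}\phi(y_k)=Y\big(v_z(s^-)-\mathbb Ev_z(s_\nu)+o(1)\big).$$

Since $y_\nu-cu^2/L=Yv_z(s_\nu)$, it follows that

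$$\mathbb E[h(X_\sigma)-cu^2/L]\ge Y\big(v_z(-\infty)-2\varepsilon-o(1)\big).$$

By Lemma 2(ii), truncating $h$ at $L$ loses at most $CL\phi(L)=o(Y)$. Let $\varepsilon\downarrow0$ and $z\uparrow z_p$. ■

### A.4. Proofs of Corollaries 8 and 9

**Corollary 8.** From state $0$, the chain moves up with probability $\theta$. From the other states, it moves up with probability $\theta(1-s)$ and down with probability $s(1-\theta)$. The stationary mean is $\theta(1-\theta)/(s-\theta)$, which is increasing. This gives Assumption 1.

We have $W\le Cr$, and $r$ has exponential tails. This gives Assumption 2. The transition probabilities are affine in the parameter and not all constant, which gives Assumption 3.

For Assumption 4, note that $X_{n+1}-X_n+s\mathbf 1\{X_n>0\}$ is bounded and has conditional mean $\theta$. Sample the arms in turn, and form Azuma–Hoeffding confidence intervals with a union bound over arms and time. Stop when one interval lies above all the others. This strategy is $\delta$-PC for all initial distributions.

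From state $0$ the increment is $A_n$, and from the other states it is $A_n-S_n$. The value $A_n-S_n=0$ arises from both values of $A_n$, so the data processing inequality is strict. Thus, for $x\ge1$ and $\lambda\ne\theta_a$,

$$d_a(x;\lambda)=d_a(1;\lambda)<d_a(0;\lambda).$$

Since $g_a$ has stationary mean one, $g_a(x)=g_a(1)<1$ for $x\ge1$. The mean time to reach $0$ from $x$ is $x/(s-\theta_a)$, so

$$h_a(x)=\frac{1-g_a(1)}{s-\theta_a}\,x .$$

Let $\varrho_a=\theta_a(1-s)/(s(1-\theta_a))$. By detailed balance, the stationary tail at $x$ has order $\varrho_a^x$. By the gambler's ruin formula, so does the probability that an excursion reaches $x$. Theorem 7(b) therefore applies with $\kappa=\max_a\kappa_a$. ■

**Corollary 9.** Let $\rho(x)$ be the admission probability at $x$, and let $\bar\rho$ be its stationary mean. The chain is positive recurrent because $\rho_1m_p<1$. Balancing work added against work done gives $1-\pi(0)=\bar\rho m_p$, and hence

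$$\bar\rho=\frac{\rho_0}{1+(\rho_0-\rho_1)m_p},\qquad R\bar\rho=\frac{\rho_0}{1-\rho_1m_p}.$$

The second quantity is the mean number of jobs in an excursion.

*Assumption 1.* When $\rho_1>0$, the Pollaczek–Khinchine calculation gives the stationary mean

$$\bar\rho m_p\Big(1+\frac{\mathbb EJ^2/m_p-1}{2(1-\rho_1m_p)}\Big).$$

Each of $m_p$, $\bar\rho m_p$ and $\mathbb EJ^2/m_p=m_{p-1}$ increases with $\theta$. When $\rho_1=0$, we have $\pi(x)/\pi(0)=\rho_0\mathbb P(J\ge x)$ for $x\ge1$. The law of $J$ increases with $\theta$ in likelihood ratio order, and therefore so does $\pi$.

*Assumption 2.* The path reveals every job, and $W\le C\sum(1+\log J)$, summed over the jobs of an excursion. If $\rho_1=0$, there is at most one job. If $\rho_1>0$, then $W\le Cr$. In this case the busy period is the total progeny of a subcritical branching process whose initial size and offspring law are square-integrable. Hence $\mathbb Er^2<\infty$.

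*Assumption 3.* The function $d_\theta(x;\lambda)$ equals $\rho(x)$ times the divergence between the two job laws. These laws form an exponential family with natural parameter $\lambda$, so the second derivative is positive.

*Assumption 4.* Collect one job per arm in each round. Use Hoeffding intervals, as above, for $\mathbb P(J=1)$, which is strictly monotone in $\theta$. The number of rounds has finite mean. By Wald's identity so does the number of samples, for the stated sets $\mathcal I$.

It remains to compute $\phi_a$. We have $g_a(x)=\rho(x)/\bar\rho$, and the mean time to reach $0$ from $x$ is $x/(1-\rho_1m_p)$. These give

$$h_a(x)=(1-\rho_1/\rho_0)\,x.$$

We claim that, as $x\to\infty$,

$$\sup_{\sigma\le r}\mathbb E(X_\sigma-x)^+\sim R\bar\rho\ \mathbb E(J-x)^+\sim\frac{R\bar\rho\ x^{1-p}}{p(p-1)\zeta(p+1)}. \tag{12}$$

For the lower bound, stop at the first job larger than $x$. This yields at least $\mathbb E(J-x)^+$ times the mean number of jobs in the excursion that are not preceded by a job larger than $x$. That mean increases to $R\bar\rho$.

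For the upper bound, it suffices to show that

$$\mathbb P\Big(\max_{n\le r}X_n>x\Big)\sim R\bar\rho\,\mathbb P(J>x)$$

and integrate. This is immediate if $\rho_1=0$. Otherwise we use the following case of Theorem 1 of Foss and Zachary (2003). Let a random walk have increments with finite negative mean and regularly varying right tail $\bar F$, and let $\sigma$ be a stopping time with finite mean. Then the probability that the walk exceeds $x$ by time $\sigma$ is asymptotic to $\mathbb E\sigma\,\bar F(x)$.

Started at $1$, the workload is such a walk until it empties. It therefore exceeds $x$ before emptying with probability asymptotic to $\rho_1\mathbb P(J>x)/(1-\rho_1m_p)$. The transitions from $0$ and from $1$ differ only in the admission probability. So for an excursion from $0$, the corresponding probability is $\rho_0/\rho_1$ times as large. This proves (12).

Equation (12) gives the stated value of $B_1$. The other arms have larger indices, so their $\phi_a(y)$ are $o(y^{1-p})$. Parts (c) and (d) of Theorem 7 complete the proof. ■
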